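\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, enumerate}

\def\SSI{{\rm \bf SSI}}
\def\E{{\mathbb E}}
\def\1{{\mathbf 1}}

\begin{document}
\begin{center}
{\large\bf Dimension and Power in Voting Systems with Several Procedures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study voting systems which combine $d$ weighted votes by ``and'' and ``or''. Our main theorem makes no assumption on the non-negative weights. After a set of players of size polynomial in $d$ is excluded, the Shapley-Shubik index is a non-negative combination of the $d$ weight vectors, up to any prescribed total error and a term which is small unless the rule is close to unanimity or to its dual. We also find the exact dimension of every multicameral system whose quotas in each house are non-consecutive and below unanimity. With all members voting, the National Diet of Japan has dimension $1+\binom{248}{124}>10^{73}$, while the record in the literature for a real voting body is $8$. Finally, we prove the two conjectures of Cheung and Ng on the power of the Hong Kong government and explain the parity gap which they observed.
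\end{abstract}

\section{Introduction}

Many legislatures can pass a bill in more than one way. In the Legislative Council of Hong Kong (Legco), as modelled by Cheung and Ng (2014), a government bill needs a majority of all members, while a member's bill needs a majority in each of two groups. Cheung and Ng joined the two procedures into one simple game by adding a virtual member who represents the government. They then asked how complex this system is and how it distributes power. In this article, we shall take up both questions for general systems with several procedures.

Complexity is usually measured by the dimension, the least number of weighted votes whose intersection is the system. Taylor (1995) knew of no real system of dimension greater than $2$. Dimension $3$ was found in the European Union Council under the Nice rules (Freixas (2004)) and in Legco. For the Lisbon rules with the 2014 populations, Kurz and Napel (2016) obtained the lower bound $7$, Kober and Weltge (2020) raised it to $8$, and Ley and Merkert (2026) showed that $8$ is exact. We know of no larger value in the literature. In section 3 we shall give an exact formula for multicameral systems, provided that no house has two consecutive quotas or a unanimity quota. It shows that the Japanese Diet, with all members voting, has dimension greater than $10^{73}$, although its rule is a combination of only three weighted votes.

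Our main result, in section 4, is that the number of weighted votes in such a combination governs the distribution of power, however large the dimension may be. For a single weighted vote, the relation between weight and power is a classical subject. Shapiro and Shapley (1978) treated a fixed number of large players together with many small ones. Neyman (1982) proved that the Shapley-Shubik index is close to the relative weights when all weights are small and the quota is not extreme, and Lindner and Machover (2004) deduced cases of Penrose's limit theorem from this. Neyman (1988) allowed infinitely many large players in a fixed infinite game. Bennett et al. (2020) related the indices of the light players to their weights after removing a set of heavy players, whose size may grow with the number of voters. For several votes, Neyman and Smorodinsky (2004) proved that an asymptotic value exists for a class of games, including two-house games, which have infinitely many atoms of sufficient variety.

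We shall prove one statement which is uniform over all finite systems built from $d$ weighted votes. Apart from at most $C(\varepsilon)d^{90}$ players, the index is a non-negative combination of the weight vectors. The total error is at most $\varepsilon$ plus the probability that, when the players arrive at uniformly random times in $[0,1]$, the decision falls within $\varepsilon$ of either end. The weights are arbitrary, so the players may include officials, virtual members and party blocs of all sizes. Two examples show that the last error term cannot be dropped, and that a bound on the number of distinct weight vectors would not be enough.

At the end of section 4 we return to Legco, compute the power of its virtual member exactly, and settle the questions which Cheung and Ng left open. Section 5 discusses what these results say about the design of voting rules.

\section{Dimension of a simple game}

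\noindent
{\bf Definition 1.} A {\it simple game} on a finite set $N$ is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ {\it wins} if $v(S)=1$ and {\it loses} otherwise. For non-negative weights $w_i$ we write $w(S)=\sum_{i\in S}w_i$. In the {\it weighted game} $[q;w]$, the coalition $S$ wins exactly when $w(S)\ge q$.

\medskip
The {\it dimension} of $v$ is the least number of weighted games such that a coalition wins in $v$ exactly when it wins in all of them.

A game is {\it swap robust} if two winning coalitions can never be turned into two losing ones by exchanging a player who belongs only to the first for a player who belongs only to the second. The swap robust games are the {\it complete} games, and they include the weighted games (see Taylor and Zwicker (1999)). Using complete games in place of weighted games gives the {\it $C$-dimension} (see Freixas and Marciniak (2009)), which is therefore at most the dimension.

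\medskip
\noindent
{\bf Definition 2.} A simple game $v$ is {\it built from the $d$ criteria} $[q^1;w^1],\ldots,[q^d;w^d]$ if
$$v(S)=f\big(\1\{w^1(S)\ge q^1\},\ldots,\1\{w^d(S)\ge q^d\}\big)$$
for some monotone function $f:\{0,1\}^d\to\{0,1\}$.

\medskip
Combinations of this kind were studied by Faliszewski et al. (2009). A game of dimension $d$ is built from $d$ criteria. Legco, the Lisbon rules and the Japanese Diet are each built from three.

\section{Multicameral systems and the Japanese Diet}

\noindent
{\bf Definition 3.} Let $N$ be divided into houses $H_1,\ldots,H_m$ of sizes $n_1,\ldots,n_m$. A simple game is a {\it multicameral system with quota sets} $Q_1,\ldots,Q_m$ if it is built from the criteria $|S\cap H_r|\ge q$, where $q\in Q_r$. The {\it profile} of $S$ is the vector $(|S\cap H_1|,\ldots,|S\cap H_m|)$.

\medskip
The outcome depends only on the profile. We write $\mathcal X$ for the set of maximal losing profiles.

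\medskip
\noindent
{\bf Theorem 1.} {\it Suppose that each $Q_r$ is a subset of $\{1,\ldots,n_r-1\}$ containing no two consecutive integers. Then the dimension and the $C$-dimension of the system are both equal to
$$\sum_{x\in\mathcal X}\ \frac{\prod_{r}\binom{n_r}{x_r}}{\max_r\binom{n_r}{x_r}}.$$}

The upper bound uses the construction in Lemma 3.1 of Kurz (2020), who also showed that two types of voters can give exponential dimension. The lower bound combines codes with swaps, as in Olsen et al. (2016). Exact dimensions were found earlier for unions of unanimity games on disjoint houses (Freixas and Puente (2001)) and for games with one minimal winning profile (Kurz and Samaniego (2025)).

\medskip
\noindent
{\bf Proof.}\, For each $x\in\mathcal X$, fix a house $p=p(x)$ for which $\binom{n_p}{x_p}$ is largest.

Choose subsets $X_r\subseteq H_r$ of size $x_r$ for all $r\ne p$. Give weight $1$ to the members of $H_p$, weight $0$ to the members of the sets $X_r$, and weight $x_p+1$ to everybody else. With quota $x_p+1$, a coalition $S$ loses exactly when $|S\cap H_p|\le x_p$ and $S\cap H_r\subseteq X_r$ for all $r\ne p$. Every such coalition loses in $v$, and every losing coalition of $v$ arises for some $x$ and some choice of the $X_r$. Hence the dimension is at most the stated sum.

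For the lower bound, let $e_r$ denote the unit vectors. We claim that
\begin{equation}\label{swap}
x+e_r-e_s \text{ wins whenever } x\in\mathcal X,\ r\ne s,\ x_r<n_r \text{ and } x_s>0.
\end{equation}
By maximality, $x+e_r$ wins, and either $x_s=n_s$ or $x_s+1\in Q_s$. In both cases $x_s\notin Q_s$. So lowering $x_s$ by one changes no criterion, which proves (\ref{swap}).

For $x\in\mathcal X$, number the $x_r$-subsets of $H_r$ from $0$ to $\binom{n_r}{x_r}-1$. Select those coalitions of profile $x$ whose number in house $p$ is the sum of their other numbers modulo $\binom{n_p}{x_p}$. The stated sum counts the selected coalitions. As the modulus is the largest of the binomial coefficients, two selected coalitions of the same profile differ in at least two houses.

Let $S\ne S'$ be selected. There are houses $r\ne s$ and players $i\in(S'\setminus S)\cap H_r$ and $i'\in(S\setminus S')\cap H_s$. For equal profiles this follows from the last paragraph, and for different profiles it holds because neither dominates the other. By (\ref{swap}), exchanging $i$ and $i'$ makes both coalitions win in $v$. Thus $S$ and $S'$ cannot both lose in a swap robust game which contains all winning coalitions of $v$. So the $C$-dimension is at least the number of selected coalitions. $\hfill\blacksquare$

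\medskip
Under Article 59 of the Constitution of Japan, a bill becomes law if it passes both houses, or if the House of Representatives overrides the House of Councillors by a majority of at least two-thirds. We take the sizes in force in 2025, namely $465$ Representatives and $248$ Councillors. As in the model of Legco, we assume that all members vote and that a tie rejects the bill. A profile $(x_1,x_2)$ then wins if and only if
\begin{enumerate}[(a)]
\item $x_1\ge233$ and $x_2\ge125$, or
\item $x_1\ge310$.
\end{enumerate}

\noindent
{\bf Corollary 1.} {\it In this model, the dimension and the $C$-dimension of the Diet are $1+\binom{248}{124}\approx2.29\times10^{73}$.}

\medskip
\noindent
{\bf Proof.}\, The maximal losing profiles are $(232,248)$ and $(309,124)$. The first contributes $1$. The second contributes $\binom{248}{124}$, because $\binom{465}{309}=\binom{465}{156}\ge\binom{465}{124}\ge\binom{248}{124}$. $\hfill\blacksquare$

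\medskip
If the presiding officer of the upper house does not vote, that house has $247$ voters and quota $124$. The dimension is then $1+\binom{247}{123}$, which still exceeds $10^{73}$.

\section{Power Indices}

Let the players arrive at independent times, uniform on $[0,1]$, and let $S_t$ be the set of those who have arrived by time $t$ (see Owen (1972)). Let $\tau$ be the time at which $S_t$ begins to win. The player who arrives at time $\tau$ is the {\it pivot}. The index $\SSI(i)$ of Shapley and Shubik (1954) is the probability that $i$ is the pivot. We put
$$\kappa(\varepsilon)=\Pr(\tau\notin[\varepsilon,1-\varepsilon])=\Pr(S_\varepsilon\text{ wins})+\Pr(S_{1-\varepsilon}\text{ loses}).$$
This is small unless a small random minority has a fair chance of passing or of blocking a bill.

\subsection{Power and weights}

Our main result is the following.

\medskip
\noindent
{\bf Theorem 2.} {\it For every $0<\varepsilon<1/2$ there is a constant $C(\varepsilon)$ with the following property. If $v$ is built from criteria $[q^1;w^1],\ldots,[q^d;w^d]$, then there are a set $B$ of at most $C(\varepsilon)d^{90}$ players and numbers $\lambda_1,\ldots,\lambda_d\ge0$ such that
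$$\sum_{i\notin B}\Big|\SSI(i)-\sum_{j=1}^d\lambda_jw_i^j\Big|\le\varepsilon+\kappa(\varepsilon).$$
The set $B$ depends only on $\varepsilon$ and the weights.}

\medskip
In particular, if one group outside $B$ has at least as much weight as another such group in every criterion, then it has at least as much power, up to the stated error. We have not tried to reduce the exponent $90$.

\medskip
\noindent
{\bf Example 1.} The term $\kappa(\varepsilon)$ is needed. Give weight $1$ to half of the players and weight $2$ to the others, and let the quota be the total weight. All players then have the same index.

\medskip
\noindent
{\bf Example 2.} The theorem fails for general monotone functions of two vote totals. Take disjoint classes $A_1,A_2$ of size $m$ and $O_1,O_2$ of size $n\ge m$. Let $w^j$ be $2$ on $A_j$, $m/n$ on $O_j$ and $0$ elsewhere. Let $S$ win when its score $\lfloor w^1(S)\rfloor+\lfloor w^2(S)+\frac12\rfloor$ is at least $4m$.

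Each member of $A_1\cup A_2$ adds $2$ to the score, so these players have equal power. Fix $m$ and let $n\to\infty$. With probability tending to $1$, the classes $O_2$ and $O_1$ take turns in raising the score by one, starting with $O_2$. A step by $O_2$ then produces an odd score, so the total power of $O_2$ tends to $0$.

Now let $m\to\infty$, with $n$ growing fast enough. Every index is at most $1/m$, and $\kappa(\varepsilon)\to0$ for $\varepsilon<1/3$. Suppose that the index were within total error $o(1)$ of $\lambda_1w^1+\lambda_2w^2$ outside a set of $o(m)$ players. The class $O_2$ would give $m\lambda_2\to0$, and comparing $A_1$ with $A_2$ would give $m\lambda_1\to0$. This is impossible, as the indices sum to $1$.

\subsection{Proof of Theorem 2}

Besides standard probability inequalities, we use two published results.

\medskip
\noindent
{\bf Theorem A} (Neyman (1982)). {\it For every $\varepsilon>0$ there are $\delta_0>0$ and $K>0$ such that $\sum_i|\SSI(i)-w_i|<\varepsilon$ in every weighted game $[q;w]$ with $\sum_iw_i=1$, $\rho=\max_iw_i<\delta_0$ and $K\rho<q<1-K\rho$.}

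\medskip
\noindent
{\bf Theorem B} (Erd\H{o}s (1945)). {\it If $|y_1|,\ldots,|y_m|\ge y>0$, then a sum $\sum\pm y_l$ with independent fair signs lies in a given open interval of length $2y$ with probability at most $2^{-m}\binom{m}{\lfloor m/2\rfloor}=O(m^{-1/2})$.}

\medskip
The plan is to hold the players of $B$ fixed during a short window of time around the decision. We show that this hardly changes the index, even though many players of $B$ may really arrive in such a window. We then show that a single criterion with small weights almost always decides the window, so that Theorem A applies.

Put
$$z=c_0d^{-4},\qquad h=z^{12},\qquad\delta=z^{22},\qquad L=\ln(1/h),\qquad\xi=d^3zL^2/\varepsilon^2.$$
Here $c_0>0$ depends only on $\varepsilon$. By taking it small, we can make $z$ and $\xi$ as small as we wish, uniformly in $d$. In particular we assume $z<1/3$, $h\le\varepsilon/4$ and $L\ge4$. The constants in $O(\cdot)$ are absolute.

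Let $\Theta=[\varepsilon/2,1-\varepsilon/2]$. Given $B\subseteq N$, write
$$R=N\setminus B,\qquad M_j=w^j(R),\qquad T_t=S_t\cap B,\qquad R_t=S_t\cap R.$$
Call criterion $j$ {\it fine} if $M_j>0$ and $w_i^j\le\delta M_j$ for all $i\in R$, and {\it coarse} otherwise. The first lemma adapts the critical index argument of Servedio (2007).

\medskip
\noindent
{\bf Lemma 1.} {\it There is a set $B$ of $O(dL^2/(\varepsilon\delta))$ players, depending only on $\varepsilon$ and the weights, such that for every coarse $j$ and every $t\in\Theta$,
$$\Pr\big(q^j-M_j\le w^j(T_t)<q^j\big)\le h^2.$$}

\noindent
{\bf Proof.}\, Let $r=\lceil4L/\varepsilon\rceil$ and $s=\lceil\delta^{-1}\ln(2/\delta)\rceil$. Start with $B=\emptyset$. As long as some criterion $j$ has been used fewer than $rs$ times and some $i\notin B$ has $w_i^j>\delta w^j(N\setminus B)$, add $i$ to $B$ and count one use of $j$. At the end $|B|\le drs$.

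Let $j$ be coarse. If $M_j=0$, the event is empty. Otherwise $j$ was used $rs$ times. Each use multiplies $w^j(N\setminus B)$ by at most $1-\delta$, and $(1-\delta)^s\le\delta/2$. Consider the $r$ players added at uses $1,1+s,\ldots,1+(r-1)s$. Each has $j$-weight more than twice that of the next, and the last has $j$-weight more than $2M_j$. So the weights of distinct subsets of these players differ by more than $M_j$. Given the rest of $T_t$, at most one subset produces the event. Its probability is at most $(1-\varepsilon/2)^r\le h^2$. $\hfill\blacksquare$

\medskip
We fix this set $B$. Its size $b$ is at most $C(\varepsilon)d^{90}$, and $hL\sqrt b/\varepsilon=O(\xi)$.

For $t\in\Theta$, the {\it window} at $t$ is the set $W_t=R_{t+h}\setminus R_t$. We say that $t$ is {\it active} if $S_t$ loses and $S_t\cup W_t$ wins. In that case, add the members of $W_t$ to $S_t$ in their order of arrival, and let $I_t$ be the one who makes the coalition win. For an event $F$ which may depend on $t$, define
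$$\nu(F)=\frac1h\int_\Theta\Pr(t\text{ is active and }F\text{ holds})\,dt.$$
If $t$ is active, then $\tau-h\le t<\tau$. Hence $\nu$ has total mass at most $1$. Note also that an event of probability $O(dh^2)$ for each $t$ has $\nu$-measure $O(dh)=O(\xi)$. We call such events {\it negligible}.

\medskip
\noindent
{\bf Lemma 2.} {\it $\displaystyle\sum_{i\in R}|\SSI(i)-\nu(I_t=i)|\le\kappa(\varepsilon)+O(\xi)$.}

\medskip
\noindent
{\bf Proof.}\, Let $T$ run over the subsets of $B$ such that $T$ loses and $T\cup R$ wins. Let $\tau_T$ be the time at which $T\cup R_t$ begins to win, and let $i_T$ be the player who arrives then. These depend only on the arrival times in $R$. With $\mu_t(T)=\Pr(T_t=T)=t^{|T|}(1-t)^{b-|T|}$, we have for $i\in R$
\begin{align*}
\SSI(i)&=\E\sum_T\1\{i_T=i\}\,\mu_{\tau_T}(T),\\
\nu(I_t=i)&=\E\sum_T\1\{i_T=i\}\,\frac1h\int_{[\tau_T-h,\tau_T]\cap\Theta}\mu_t(T)\,dt.
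\end{align*}
The interval $[\tau_T-h,\tau_T]$ leaves $\Theta$ only if $\tau_T\notin[\varepsilon,1-\varepsilon]$. So the sum in the lemma is at most
\begin{equation}\label{freeze}
\kappa(\varepsilon)+\frac1h\int_\Theta\E\sum_T\1\{t<\tau_T\le t+h\}\,|\mu_{\tau_T}(T)-\mu_t(T)|\,dt.
\end{equation}
For $s\in[t,t+h]$ we have $s(1-s)\ge\varepsilon/8$ and $(s-t)b\le L\sqrt b/2$, and
$$\frac{d}{ds}\ln\mu_s(T)=\frac{|T|-sb}{s(1-s)}.$$
If $\big||T|-tb\big|\le L\sqrt b$, it follows that $|\mu_s(T)-\mu_t(T)|=O(\xi)\mu_t(T)$. As $\nu$ has mass at most $1$, these terms contribute $O(\xi)$ to (\ref{freeze}).

For every other $T$, the function $\mu_s(T)$ is monotone on $[t,t+h]$, so $|\mu_s(T)-\mu_t(T)|\le\mu_t(T)+\mu_{t+h}(T)$. By Hoeffding's inequality, the sum of these bounds over all such $T$ is at most $4e^{-L^2/2}\le4h^2$. They contribute at most $4h$. $\hfill\blacksquare$

\medskip
Suppose that $w^j(W_t)>0$ for all fine $j$. For fine $j$ and $k$, define
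$$\theta_j=\frac{q^j-w^j(S_t)}{w^j(W_t)},\qquad c^{jk}_i=\frac{w_i^j}{w^j(W_t)}-\frac{w_i^k}{w^k(W_t)}\quad(i\in R).$$
Thus $\theta_j$ is the share of the window which criterion $j$ still needs, and $c^{jk}$ sums to zero over $W_t$. Write $\|c\|_Y=(\sum_{i\in Y}c_i^2)^{1/2}$. We call the window {\it tangled} if these quantities are defined and
$$|\theta_j-\theta_k|<\|c^{jk}\|_{W_t}/z\quad\text{for some fine }j,k.$$

\noindent
{\bf Lemma 3.} {\it For every $t\in\Theta$ and $T\subseteq B$, the probability that the window is tangled, given $T_t=T$, is $O(d^2z^2/\varepsilon)$.}

\medskip
\noindent
{\bf Proof.}\, Let $r=\lceil z^{-4}\rceil$. Cut each of $[0,\varepsilon/4]$ and $[1-\varepsilon/4,1]$ into $r$ equal parts. Let $G_l$ be the set of players of $R$ who arrive in the $l$-th part of either interval. The vector $c^{jk}$ depends on $W_t$, so we first compare $W_t$ with $G_l$ for all combinations of the weight vectors at once.

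Condition on $V=G_l\cup W_t$. Let $E\subseteq{\mathbb R}^V$ be spanned by the restrictions of $w^1,\ldots,w^d$. Let $\pi_i$ be the squared length of the projection of the $i$-th unit vector on $E$ (its leverage score). Then $\sum_{i\in V}\pi_i\le d$, and $c_i^2\le\pi_i\|c\|_V^2$ for all $c\in E$. Each member of $V$ lies in $W_t$ with probability at most $2rh/\varepsilon$. By Markov's inequality, $\sum_{i\in W_t}\pi_i\le z^2/2$ except with probability $4rhd/(\varepsilon z^2)$. Adding over $l$, we find that except with probability $O(dz^2/\varepsilon)$,
\begin{equation}\label{dom}
\|c\|_{G_l}\ge\|c\|_{W_t}/z\quad\text{for all }l\text{ and all }c\in{\rm span}(w^1,\ldots,w^d).
\end{equation}

Now condition on the sets $G_l$ and on the arrival times of all players outside them. Assume that (\ref{dom}) holds and that the $\theta_j$ are defined. Fix fine $j,k$ and put $A=\|c^{jk}\|_{W_t}/z$. We may assume $A>0$. The members of the sets $G_l$ belong to $S_t$ independently with probability $1/2$. Therefore
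$$\theta_k-\theta_j=\text{constant}+\frac12\sum_{l=1}^rZ_l,\qquad Z_l=\sum_{i\in G_l}\pm c_i^{jk},$$
with independent fair signs. We have $\E Z_l^2\ge A^2$ and $\E Z_l^4\le3(\E Z_l^2)^2$. The Paley-Zygmund inequality gives $\Pr(|Z_l|\ge A/2)\ge3/16$. By Chebyshev's inequality, at least $r/8$ of the $Z_l$ are this large, except with probability $O(1/r)$.

Given their absolute values, the non-zero $Z_l$ have independent fair signs. The event $|\theta_k-\theta_j|<A$ confines $\sum Z_l$ to an interval of length $4A$. By Theorem B, it has probability $O(r^{-1/2})=O(z^2)$. Summing over the pairs $j,k$ completes the proof. $\hfill\blacksquare$

\medskip
We record two concentration bounds for a fine criterion $j$. Since $\sum_{i\in R}(w_i^j/M_j)^2\le\delta$, Hoeffding's inequality gives, for each $s\in[0,1]$,
\begin{equation}\label{hoef}
\Pr\big(|w^j(R_s)/M_j-s|>L\sqrt\delta\big)\le2e^{-2L^2}\le h^2.
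\end{equation}
Let $Y$ be the set of players of $R$ who arrive in a given interval of length $\ell\ge zh$. For fixed numbers $a_i\in[-1,1]$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Pr\Big(\Big|\sum_{i\in Y}a_iw_i^j-\ell\sum_{i\in R}a_iw_i^j\Big|>z\ell M_j\Big)\le2e^{-z^2\ell/(3\delta)}\le h^2.
\end{equation}

Call an active $t$ {\it good} if
\begin{enumerate}[(i)]
\item every coarse criterion has the same outcome on $S_t$ and on $S_t\cup W_t$;
\item $|w^j(W_t)-hM_j|\le zhM_j$ for every fine $j$;
\item $\theta_j\notin(0,z]\cup[1-z,1]$ for every fine $j$; and
\item the window is not tangled.
\end{enumerate}
These conditions depend only on the sets $S_t$ and $W_t$.

\medskip
\noindent
{\bf Lemma 4.} {\it $\nu(t\text{ is not good})=O(\xi)$.}

\medskip
\noindent
{\bf Proof.}\, The failure of (i) is negligible by Lemma 1, and that of (ii) by (\ref{bern}). Assume from now on that both hold.

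By (\ref{bern}), outside a negligible event, the players of $R$ who arrive in $(t,t+2zh]$ have $j$-weight greater than $zw^j(W_t)$ for every fine $j$. The same is true of $(t+h-2zh,t+h]$. If $0<\theta_j\le z$, then criterion $j$ fails on $S_t$ and holds on $S_{t+2zh}$. If $1-z\le\theta_j\le1$, then it holds on $T_s\cup R_{s+h}$ for $s=t$ and fails for $s=t-2zh$. Both families of coalitions increase with time, so each case occurs for a set of $t$ of length at most $2zh$. Hence the failure of (iii) has measure at most $4dz+O(\xi)=O(\xi)$.

If $t$ is active and (i) holds, then some fine $j$ satisfies $w^j(S_t)<q^j\le w^j(S_t\cup W_t)$. By (\ref{hoef}) with $s=t$ and $s=t+h$, outside a negligible event,
\begin{equation}\label{crit}
\Big|t+\frac{w^j(T_t)-q^j}{M_j}\Big|\le L\sqrt\delta+h\quad\text{for some fine }j.
\end{equation}
The expression between the bars increases with $t$ at rate at least $1$. So (\ref{crit}) holds for a set of $t$ of length at most $2d(L\sqrt\delta+h)$. As (\ref{crit}) depends only on $t$ and $T_t$, Lemma 3 bounds the remaining measure of the tangled windows by
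$$\frac{2d(L\sqrt\delta+h)}{h}\,O(d^2z^2/\varepsilon)=O(d^3zL/\varepsilon)=O(\xi).$$
$\hfill\blacksquare$

\medskip
\noindent
{\bf Proof of Theorem 2.}\, Let $t$ be good, and condition on $S_t$ and $W_t$. For $X\subseteq W_t$, the outcomes of the coarse criteria on $S_t\cup X$ do not depend on $X$. A fine criterion $j$ holds exactly when its margin
$$g_j(X)=w^j(X)/w^j(W_t)-\theta_j$$
is non-negative. List the fine criteria by increasing $\theta_j$, breaking ties by index. Those which hold for $X=\emptyset$ form an initial segment of the list, and so do those which hold for $X=W_t$. The first segment rejects the bill and the second accepts it. As $f$ is monotone, there is a unique fine criterion $J$ such that an initial segment accepts the bill exactly when it contains $J$. We have $0<\theta_J\le1$, so $z<\theta_J<1-z$ by (iii).

Rescale the time interval of the window to $[0,1]$, and let $X_s$ be the set of members of $W_t$ who have arrived by time $s$. Their arrival times are independent and uniform. Fix $c=c^{jk}$. Since $c(W_t)=0$,
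$$\frac{c(X_s)}{1-s}=\sum_{i\in W_t}c_i\Big(1-\frac{\1\{i\notin X_s\}}{1-s}\Big).$$
This is a martingale, with second moment $\|c\|^2_{W_t}$ at $s=1/2$. The maximal inequality on $[0,1/2]$, together with reversal of time, gives
$$\Pr\big(\sup\nolimits_s|c(X_s)|>\|c\|_{W_t}/z\big)\le2z^2.$$
Now $g_j(X)-g_k(X)=c^{jk}(X)+\theta_k-\theta_j$. By (iv), with probability at least $1-d^2z^2$, the margins $g_j(X_s)$ are non-increasing along the list for every $s$. The fine criteria which hold then always form an initial segment. So $I_t$ is the pivot of the weighted game on $W_t$ with weights $w_i^J/w^J(W_t)$ and quota $\theta_J$.

By (ii), these weights are at most $2\delta/h=2z^{10}$, while $z<\theta_J<1-z$. If $c_0$ is small, Theorem A applies with accuracy $\varepsilon/2$. Therefore, for any numbers $a_i\in[-1,1]$, $i\in R$,
$$\Big|\E(a_{I_t}\mid S_t,W_t)-\sum_{i\in W_t}\frac{a_iw_i^J}{w^J(W_t)}\Big|\le\frac\varepsilon2+2d^2z^2.$$
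By (ii) and (\ref{bern}), outside a negligible event, the sum on the left is within $O(z)$ of $\sum_{i\in R}a_iw_i^J/M_J$.

Define $\lambda_j=\nu(t\text{ is good and }J=j)/M_j$ for fine $j$, and $\lambda_j=0$ for coarse $j$. These numbers are non-negative and do not depend on the $a_i$. Integrating against $\nu$ and using Lemma 4, we obtain
$$\Big|\sum_{i\in R}a_i\Big(\nu(I_t=i)-\sum_j\lambda_jw_i^j\Big)\Big|\le\frac\varepsilon2+O(\xi).$$
Take $a_i$ to be the sign of the $i$-th bracket and apply Lemma 2. The sum in the theorem is then at most $\varepsilon/2+\kappa(\varepsilon)+O(\xi)$, and the last term is at most $\varepsilon/2$ when $c_0$ is small. $\hfill\blacksquare$

\subsection{The power of the Hong Kong government}

Theorem 2 leaves the exceptional players aside. For the virtual member of Legco we can give an exact answer. In the model of Cheung and Ng (2014), there are two groups of $n$ members, and player $2n+1$ is the government. A coalition which contains the government wins if it has at least $n+1$ members. Any other coalition wins if it has at least $a=\lfloor n/2\rfloor+1$ members in each group.

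Cheung and Ng conjectured that $\SSI(2n+1)\sim\lambda n^{-1/2}$ for some $\lambda>0$, and that $\SSI(2n+1)/\SSI(1)=O(\sqrt n)$. They also noticed a gap between even and odd $n$ in this ratio, which they could not explain. Below, ${\rm B}$ denotes the Beta function and $a'=n+1-a$.

\medskip
\noindent
{\bf Theorem 3.} {\it For every $n\ge1$,
$$\SSI(2n+1)=\frac a{n+1}-\frac{n+1}{2n+1}+\frac{2\,{\rm B}(2a,2a')}{(n+1)\,{\rm B}(a,a')^2}.$$
Consequently, as $n\to\infty$,
\begin{align*}
\SSI(2n+1)&=\frac1{2\sqrt{\pi n}}+\frac{(-1)^n}{4n}+O(n^{-3/2}),\\
\frac{\SSI(2n+1)}{\SSI(1)}&=\sqrt{\frac n\pi}+\frac1{2\pi}+\frac{(-1)^n}2+O(n^{-1/2}).
\end{align*}}

\noindent
{\bf Proof.}\, Let $\tau_1$ be the arrival time of the $(n+1)$-th member. Let $Y$ and $Y'$ be the arrival times of the $a$-th members of the two groups, and put $\tau_0=\max(Y,Y')\ge\tau_1$. The government is the pivot exactly when it arrives between $\tau_1$ and $\tau_0$. So its index is $\E\tau_0-\E\tau_1$, and $\E\tau_1=(n+1)/(2n+1)$.

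The variables $Y$ and $Y'$ are independent, with density $p(x)=x^{a-1}(1-x)^{a'-1}/{\rm B}(a,a')$. Let $F$ be their distribution function. Since $(x(1-x)p(x))'=(a-(n+1)x)p(x)$, integration by parts gives
$$\E\tau_0-\frac a{n+1}=\int_0^1\Big(x-\frac a{n+1}\Big)2F(x)p(x)\,dx=\frac2{n+1}\int_0^1x(1-x)p(x)^2\,dx.$$
The last integral is ${\rm B}(2a,2a')/{\rm B}(a,a')^2$, which proves the exact formula.

Put $\gamma(x)=\Gamma(x+\frac12)/\Gamma(x)=\sqrt x\,(1+O(1/x))$. By the duplication formula, the third term of the exact formula is
$$\frac{\gamma(a)\gamma(a')}{\sqrt\pi\,(n+1)\gamma(n+1)}=\frac1{2\sqrt{\pi n}}+O(n^{-3/2}).$$
The first two terms add up to $(-1)^n/(4n)+O(n^{-2})$. The expansion of the ratio follows from $\SSI(1)=(1-\SSI(2n+1))/(2n)$. $\hfill\blacksquare$

\medskip
Thus both conjectures hold, with $\lambda=1/(2\sqrt\pi)$, and the gap tends to $1$. The gap has a simple cause. For even $n$, two separate majorities need $n+2$ members, one more than a joint majority, while for odd $n$ they need only $n+1$. For $n=35$, the formula gives $0.0395$, the value computed by Cheung and Ng.

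\section{Conclusion}

Cheung and Ng proposed the dimension as a measure of the pace of constitutional reform. Theorem 1 shows how sensitive this measure is. Removing the override clause from the Japanese rule would lower its dimension from more than $10^{73}$ to $2$, while the number of criteria would fall only from three to two.

By Theorem 2, the number of criteria is the more informative quantity for the distribution of Shapley-Shubik power. Away from unanimity and its dual, a rule with few criteria can give special treatment to a bounded number of players. The power of the others is, up to a small total error, the sum of their weights at one price $\lambda_j$ for each criterion. This is a statement about large systems: the constant $C(\varepsilon)$ depends on the constants in Theorem A, and our bound gives no numerical information for a chamber of ordinary size. The true growth in $d$ of the number of exceptional players remains open.

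\section*{References}
{\small
\begin{description}
\item Bennett, H., De, A., Servedio, R.A., Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing weighted voting schemes from partial information about their power indices. arXiv:2007.09599.
\item Cheung, W.-S., Ng, T.-W. (2014). A three-dimensional voting system in Hong Kong. {\it European J. Oper. Res.} 236, 292--297.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. {\it Bull. Amer. Math. Soc.} 51, 898--902.
\item Faliszewski, P., Elkind, E., Wooldridge, M. (2009). Boolean combinations of weighted voting games. {\it Proc. AAMAS 2009}, 185--192.
\item Freixas, J. (2004). The dimension for the European Union Council under the Nice rules. {\it European J. Oper. Res.} 156, 415--419.
\item Freixas, J., Marciniak, D. (2009). A minimum dimensional class of simple games. {\it TOP} 17, 407--414.
\item Freixas, J., Puente, M.A. (2001). A note about games-composition dimension. {\it Discrete Appl. Math.} 113, 265--273.
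\item Kober, S., Weltge, S. (2020). Improved lower bound on the dimension of the EU council's voting rules. arXiv:2003.11366.
\item Kurz, S. (2020). A note on the growth of the dimension in complete simple games. arXiv:2006.05193.
\item Kurz, S., Napel, S. (2016). Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. {\it Optim. Lett.} 10, 1245--1256.
\item Kurz, S., Samaniego, D. (2025). Simple games with minimum. arXiv:2501.18966.
\item Ley, E., Merkert, M. (2026). Determining the dimension of the EU Council voting rule. arXiv:2611.37353.
\item Lindner, I., Machover, M. (2004). L.S. Penrose's limit theorem: proof of some special cases. {\it Math. Social Sci.} 47, 37--49.
\item Neyman, A. (1982). Renewal theory for sampling without replacement. {\it Ann. Probab.} 10, 464--481.
\item Neyman, A. (1988). Weighted majority games have asymptotic value. {\it Math. Oper. Res.} 13, 556--580.
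\item Neyman, A., Smorodinsky, R. (2004). Asymptotic values of vector measure games. {\it Math. Oper. Res.} 29, 739--775.
\item Olsen, M., Kurz, S., Molinero, X. (2016). On the construction of high dimensional simple games. arXiv:1602.01581.
\item Owen, G. (1972). Multilinear extensions of games. {\it Management Sci.} 18, P64--P79.
\item Servedio, R.A. (2007). Every linear threshold function has a low-weight approximator. {\it Comput. Complexity} 16, 180--209.
\item Shapiro, N.Z., Shapley, L.S. (1978). Values of large games, I: a limit theorem. {\it Math. Oper. Res.} 3, 1--9.
\item Shapley, L.S., Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. {\it Amer. Polit. Sci. Rev.} 48, 787--792.
\item Taylor, A.D. (1995). {\it Mathematics and Politics}. Springer.
\item Taylor, A.D., Zwicker, W.S. (1999). {\it Simple Games}. Princeton University Press.
\end{description}}

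\end{document}
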